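# SHORTCUT ESCAPE IN RELU NETWORKS: SHARP TIMING FROM RANDOM INITIALIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that has fitted a spurious cue can train for a long time before the core feature changes its predictions. How long is this delay? A recent timing law answers the question for two balanced scalar routes of depth two. We prove the law for routes that are finite-width two-layer ReLU networks, with any number of classes and with all weights trained by gradient descent from a small Gaussian initialization. On every finite balanced task in the shortcut-first regime, the law gives the end of the shortcut plateau up to an additive constant. On symmetric tasks, including all sparse parities and addition modulo a prime, we prove that the network escapes. We also identify the constant term of the escape time, with error of order $m^{-1/2}$ at width $m$. For scalar routes we obtain the law at all depths from two upward, with vanishing error. The main tool is a stability bound for ReLU neurons that is uniform in time and remains valid on activation boundaries.

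## 1 Introduction

Networks often fit an easy but unreliable cue before the feature that determines the label (Geirhos et al., 2020). If some training examples contradict the cue, further training may correct this. Whether that helps depends on how long the correction takes.

*Shortcut Lock-in* (Anonymous, 2027, Theorem 2) computes the delay in a binary model whose shortcut and core margins are each a product of two equal scalars. Let $\rho$ be the reliability of the shortcut, $\varepsilon$ the initialization scale, and $\alpha>1$ the ratio of the two initial growth rates. Under gradient flow,

$$T_{\rm escape}-T_{\rm focus}=\frac{1-1/\alpha}{2\rho(1-\rho)}\log(1/\varepsilon)+O(1).$$

In that model both features are given, and only their amplitudes are learned.

Work on larger models covers parts of the problem. Zhang et al. (2024) derive a leading-order law of the same form for linear networks and test it on ReLU networks by simulation. LaBonte & Muthukumar (2026) prove shortcut capture for a ReLU network on XOR, and compute a crossing time for idealized dynamics. This leaves a question: *does the timing law hold when a randomly initialized nonlinear network must discover the core feature?*

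We answer it for networks with one branch per feature.

1. **We determine the length of the shortcut plateau in ReLU networks.** The result needs no orthogonality, separability or symmetry of the core inputs (Section 2; Theorem 2(i,ii)).
2. **We prove escape on symmetric tasks and find its time through the constant term.** No alignment or balance of the weights is assumed (Section 2; Theorem 2(iii)).
3. **We extend the scalar law to all depths and numbers of classes.** The remainder improves from $O(1)$ to an identified constant plus $o(1)$ (Section 3; Theorem 1).

Appendix A discusses related work. Appendix B contains the formal statements and proofs.

## 2 The Timing Law Holds in ReLU Networks

### 2.1 Two Routes That Learn Their Features

**Data.** A *task* is a distribution with finite support $\mathcal X\subset\mathbb R^d\setminus\{0\}$ and a label $y=y(x)$ that is uniformly distributed on $\{1,\dots,K\}$, $K\ge2$. Given $x$, the shortcut $z$ equals $y$ with probability $\rho\in(1/K,1)$ and is otherwise uniform on the remaining classes. The core route receives $x_c=x$. The shortcut route receives $x_s=\kappa e_z$, where $\kappa>0$.

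**Network and training.** A neuron $\theta=(a,w)$, with $a\in\mathbb R^K$, computes $\phi(\theta;x)=a\,(w\cdot x)_+$. The logits are

$$f(x,z)=\sum_{j=1}^m\phi(\theta_{sj};x_s)+\sum_{j=1}^m\phi(\theta_{cj};x_c).\tag{1}$$

Initially $\theta_{ij}=\varepsilon m^{-1/2}\zeta_{ij}$, with independent standard Gaussian vectors $\zeta_{ij}$. All weights follow gradient descent on the expected cross-entropy, with ReLU derivative $0$ at $0$. The step sizes $\eta_n>0$ satisfy

$$\sum_n\eta_n=\infty,\qquad\sum_n\eta_n^2\le\eta_\star,\tag{2}$$

where $\eta_\star>0$ is a small constant depending on the data. Step $n$ occurs at time $t_n=\sum_{k<n}\eta_k$.

**Rates.** Let $P=\mathrm{Id}-\frac1K\mathbf 1\mathbf 1^\top$ and $\bar e_k=Pe_k$. The routes have targets $Y_c(x_c)=\bar e_y$ and $Y_s(x_s)=\bar e_z$. Define

$$\mu_i=\max_{\|w\|=1}\big\|\mathbb E[Y_i\,(w\cdot x_i)_+]\big\|,\qquad\beta=\frac{K\rho-1}{K-1},\qquad U^\star=\log\frac{(K-1)\rho}{1-\rho}.$$

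We show below that $\mu_s=\frac\kappa K\sqrt{1-1/K}$. The *shortcut-first regime* is $\mu_c>0$ and $\alpha:=\beta\mu_s/\mu_c>1$.

**Events.** Write $h_i=P\sum_j\phi(\theta_{ij};\cdot)$ for the centered output of route $i$. Its mean margin is $\frac K{K-1}\mathbb E\langle Y_i,h_i\rangle$. Fix $u_f\in(0,U^\star)$ and $b\ge0$.

- $T_{\rm focus}$ is the first time at which the shortcut route has mean margin at least $u_f$.
- $T_{\rm core}$ is the first time at which the core route has mean margin at least a small constant $v_0$.
- $T_{\rm escape}$ is the first time after focus at which $f_y-f_k\ge b$ for every $(x,z)$ and every $k\ne y$.

### 2.2 The Plateau Has the Predicted Length on Every Task

Set

$$\Lambda=\frac{1-1/\alpha}{(1-\beta^2)\,\mu_c}.$$

Let $\delta>0$ be small. In the shortcut-first regime, with probability at least $1-Ce^{-cm\delta^2}$, all sufficiently small $\varepsilon$ satisfy

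$$\Big|T_{\rm focus}-\frac{\log(1/\varepsilon)}{\beta\mu_s}-C_1\Big|\le C\delta,\tag{3}$$

$$\big|T_{\rm core}-T_{\rm focus}-\Lambda\log(1/\varepsilon)\big|\le C.\tag{4}$$

Between these two times the network predicts $z$ on every input. Hence (4) also bounds the escape time from below. The core inputs enter the leading term only through the single number $\mu_c$.

### 2.3 Symmetric Tasks Escape at the End of the Plateau

Escape requires some assumption on the task. For example, take inputs $x,2x,5x$ with labels $1,2,1$. For fixed $z$ the logits are affine along this ray, so no weights achieve a margin $b>0$.

A *symmetry* of a task is a pair $(O,\tau)$, where $O$ is an orthogonal map preserving the law of $x$, $\tau$ is a permutation of the classes, and $y(Ox)=\tau(y(x))$. Call the task **symmetric** if its symmetries act transitively on $\{(x,k):k\ne y(x)\}$. Examples include:

- Any nonconstant parity on the uniform cube $\{\pm1\}^d\times\{1\}$, using sign flips.
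- Addition modulo a prime with uniform one-hot inputs, using $(x_1,x_2)\mapsto(rx_1+r_1,\,rx_2+r_2)$ with $r\ne0$.
- Uniform orthonormal inputs with classes of equal size, using permutations.

In each example a ReLU can be active on exactly one input, so $\mu_c>0$.

For symmetric tasks, with the same probability and a deterministic constant $C_2$,

$$\big|T_{\rm escape}-T_{\rm focus}-\Lambda\log(1/\varepsilon)-C_2\big|\le C\delta.\tag{5}$$

**Example: XOR.** Averaging over the first two bits gives

$$|\mathbb E[x_1x_2(w\cdot x)_+]|\le\tfrac14\max\{|w_1+w_2|,|w_1-w_2|\},$$

with equality at $w=(e_1+e_2)/\sqrt2$. Thus $\mu_c=1/4$ in every dimension, $\alpha=\sqrt2\,\kappa(2\rho-1)$, and $\Lambda=(1-1/\alpha)/(\rho(1-\rho))$.

> **Insight 1. A fitted shortcut rescales the time of feature learning.**
> On the plateau, the core neurons grow in the directions they selected before capture, at $1-\beta^2$ times their initial rate.

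## 3 A Reduced Model Fixes the Constants

### 3.1 One Law Covers All Depths

Suppose the logits are exactly $U\bar e_z+V\bar e_y$, with softmax $p$. By permutation symmetry, $\mathbb E[e_y-p\mid x_i]=\lambda_i(U,V)\,Y_i$, where

$$\lambda_s=\tfrac K{K-1}(\rho-\mathbb Ep_z),\qquad\lambda_c=\tfrac K{K-1}(1-\mathbb Ep_y).$$

For depths $L_s,L_c\ge2$ and constants $k_s,k_c>0$, the reduced model is

$$\dot U=M_s(U)\lambda_s,\qquad\dot V=M_c(V)\lambda_c,\qquad M_i(W)=k_iW^{2-2/L_i}.\tag{6}$$

Focus means $U\ge u_f$, and escape means $V-U\ge b$ after focus. The product-route model of Anonymous (2027) is the case $K=2$, $k_s=L_s\kappa^{2/L_s}/2$, $k_c=L_c/2$.

Put $\Phi_i(W)=\int_1^W dW'/M_i(W')$, $A_s=-\Phi_s(U(0))$ and $A_c=-\Phi_c(V(0))$. If the initial margins tend to zero and $A_c-A_s/\beta\to\infty$, then

$$T_{\rm focus}=\frac{A_s}\beta+C_f+o(1),\qquad T_{\rm escape}-T_{\rm focus}=\frac{A_c-A_s/\beta}{1-\beta^2}+C_e-C_f+o(1).\tag{7}$$

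The constants are given in (10) and (11). For initial margins of order $\varepsilon^{L_i}$, the quantity $A_i$ equals $(2/k_i)\log(1/\varepsilon)+O(1)$ at depth two and has order $\varepsilon^{2-L_i}$ at larger depth. The error in (7) therefore vanishes even when the delay is polynomial in $1/\varepsilon$. Taking $K=L_s=L_c=2$ recovers the law quoted in the introduction.

### 3.2 Connecting the Model to the Network

We prove that on symmetric tasks the network (1) follows (6) with $M_i(W)=2\mu_iW$. There are two difficulties. The plateau has diverging length, so a finite-time comparison is not enough. The fastest-growing neurons can also lie on ReLU kinks, where the gradient is discontinuous.

After their common growth is divided out, the neurons perform perturbed descent on a nonnegative piecewise quadratic function. Lemma 2 shows that a neuron near a zero of this function moves by at most a constant times the total perturbation, however long training lasts. The shortcut route contracts its own output error, which keeps this total small.

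## 4 Discussion and Conclusion

The scalar timing law predicts the behavior of networks that learn nonlinear features from random weights. The plateau law holds on all finite balanced tasks in the shortcut-first regime. On symmetric tasks, the end of the plateau is followed by escape within bounded time.

**Limitations and future work.** The routes have separate hidden layers, and training uses exact gradients with vanishing step sizes. The constants depend on the task, and we do not bound them polynomially in $d$. The required smallness of $\varepsilon$ depends on $m$, $\delta$ and the Gaussian draw. Depth greater than two is treated only for scalar routes. Without symmetry, we bound the escape time only from below.

## A Related Work

**Shortcut timing.** The binary reduced model, its bound $U\le U^\star$ and the depth-two law come from Anonymous (2027). Zhang et al. (2024) obtain leading-order plateau lengths for multimodal linear networks, including deep ones, under square loss. Qiu et al. (2024) identify the calibrated shortcut margin and the resulting slowdown of the core gradient, without an analysis of the whole trajectory. LaBonte & Muthukumar (2026) treat a shared hidden layer, SGD and growing dimension, which we do not. Their main network theorem establishes capture at vanishing conflict rate. Ours follows a two-branch network through capture and escape at any fixed conflict rate.

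**Small initialization.** Early alignment with extrema of a correlation function is studied by Maennel et al. (2018), Kumar & Haupt (2024), Boursier & Flammarion (2024), and Tsoy & Konstantinov (2024). We use the same correlation function. Kunin et al. (2025) predict transition times by accumulating it along training, and prove the prediction for diagonal linear networks through Pesme & Flammarion (2023). Boursier et al. (2022) and Town et al. (2026) analyze successive transitions in ReLU networks on orthogonal inputs. Saxe et al. (2022) use symmetry to reduce XOR to a scalar equation when the gates are prescribed.

**Nonsmooth stability.** Josz & Lai (2023) prove that strict local minima of locally Lipschitz semialgebraic functions are stable under the subgradient method. We need a linear bound that is uniform over nonisolated minima. Lemma 2 obtains it from Hoffman's error bound, a choice of scale, and the standard quasi-Fejér recursion.

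## B Proofs

### B.1 The Reduced Model

The functions $\lambda_s,\lambda_c$ are smooth. With $\pi(U)=(e^U-1)/(e^U+K-1)$, direct calculation gives

$$\lambda_s(U,0)=\beta-\pi(U),\qquad\lambda_c(U,0)=1-\beta\pi(U),\qquad\pi(U^\star)=\beta.\tag{8}$$

Since $\lambda_c$ decreases in $V$, we have $0<\lambda_c\le1$ for $U,V\ge0$. Equation (8) also shows that, on bounded sets,

$$\Theta(U,V):=1-\beta^2-\lambda_c+\beta\lambda_s=O(V).\tag{9}$$

**Lemma 1 (Shape of trajectories).** *We have $\lambda_s>0$ whenever $0\le U\le U^\star/2$. Along a positive solution of (6), $\lambda_s$ changes sign at most once, from positive to negative. If $U(0)<U^\star$, then $U<U^\star$, $V\uparrow\infty$, $\int|\dot U|\,dt\le2U^\star$, and $U(t)\ge\min\{U(t'),U^\star/2\}$ for $t\ge t'$.*

*Proof.* Put $u=e^U$, $v=e^V$ and $r=e^{U^\star}>1$. Then

$$\rho-\mathbb Ep_z=\frac{\rho(K-1)}{uv+K-1}-\frac{(1-\rho)u}{u+v+K-2}.$$

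This has the sign of

$$\Sigma=v(r-u^2)+u(r-1)+(K-2)(r-u),$$

which is positive for $u\le\sqrt r$. At a zero of $\Sigma$ we therefore have $u^2>r$ and $\dot u=0$, so $\dot\Sigma=(r-u^2)\dot v<0$. At $u=r$ we have $\Sigma=r(r-1)(1-v)<0$. The claims about $U$ follow. Finally, $\dot V$ is bounded above, and is bounded away from zero when $V$ lies in a compact subset of $(0,\infty)$. ∎

**Theorem 1 (Focus and escape at all depths).** *Fix $K,\rho,k_i,u_f,b$ and $L_s,L_c\ge2$. If $U(0),V(0)\downarrow0$ and $A_c-A_s/\beta\to\infty$, then (7) holds with constants independent of the initial margins.*

*Proof.* **Capture.** Fix $T>0$. Since $\lambda_c\le1$, we have $\Phi_c(V(t))\le t-A_c$. On $[0,A_s/\beta+T]$ this gives $\sup V\to0$ and

$$\int V\,dt\le\int_0^{o(1)}\frac{W\,dW}{M_c(W)}\to0.$$

Until $U$ reaches $u_f$, equation (8) gives $\dot U=M_s(U)(\beta-\pi(U))(1+O(V))$. Separating variables and taking $T$ large proves the first part of (7), with

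$$C_f=\frac{\Phi_s(u_f)}\beta+\int_0^{u_f}\frac{\pi(W)\,dW}{\beta M_s(W)(\beta-\pi(W))}.\tag{10}$$

The integral converges because $\pi(W)=O(W)$. The same argument shows that $U$ reaches every fixed level below $U^\star$ while $V=o(1)$.

**The limiting orbit.** Regard $U$ as a function of $V$. It satisfies $d\Phi_s(U)/d\Phi_c(V)=\lambda_s/\lambda_c$. By (8), $\partial_U(\lambda_s/\lambda_c)<0$ at $(U^\star,0)$. Choose a box $[u_1,U^\star]\times[0,v_1]$ on which this derivative is negative and on whose edge $U=u_1$ we have $\lambda_s>0$.

The orbits enter the box at $V=o(1)$ and stay until $V=v_1$. Inside it, the difference between the values of $\Phi_s(U)$ on two orbits decays exponentially in $\Phi_c(V)$. Since $\Phi_c(0+)=-\infty$, the orbits are Cauchy at each $V\in(0,v_1]$. By continuous dependence, they converge locally uniformly on $(0,\infty)$ to a single orbit $\mathcal U(V)\le U^\star$.

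We may take $u_1$ arbitrarily close to $U^\star$, so $\mathcal U(0+)=U^\star$. If $\lambda_s$ were positive somewhere on $\mathcal U$, it would be positive at all earlier points by Lemma 1. This would force $\mathcal U>U^\star$. Hence $\mathcal U$ is nonincreasing, and $v-\mathcal U(v)=b$ has a unique root $v_b$.

Put $\underline u=\min\{u_f,U^\star/2\}$ and fix $\bar v>v_b$. For small enough initial margins we obtain the following property.

> (T) After focus, $V-U\le-\underline u/2$ while $V\le\underline u/2$. While $\underline u/2\le V\le\bar v$, the gap $V-U$ increases at a rate bounded away from zero.

In particular, $V\to v_b$ at escape.

**Escape.** By (9),

$$\frac d{dt}\big[\Phi_c(V)-\beta\Phi_s(U)\big]=1-\beta^2-\Theta.$$

Integrate, and use $dt=dV/(M_c\lambda_c)$ in the last term. Its integrand is $O(V^{2/L_c-1})$, so dominated convergence applies. Locally uniformly in $v>0$, the time at which $V=v$ is

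$$\frac{A_c-\beta A_s}{1-\beta^2}+\mathcal C(v)+o(1),$$

$$\mathcal C(v)=\frac1{1-\beta^2}\Big[\Phi_c(v)-\beta\Phi_s(\mathcal U(v))+\int_0^v\frac{\Theta}{\lambda_c}(\mathcal U(W),W)\,\frac{dW}{M_c(W)}\Big].\tag{11}$$

Set $C_e=\mathcal C(v_b)$ and subtract the focus time. ∎

### B.2 Stability across Activation Boundaries

Fix a route and omit its index. For a vector-valued function $R$ of its input, define

$$G_R(a,w)=\Big(\mathbb E[R(x)(w\cdot x)_+],\ \mathbb E[\langle R(x),a\rangle\mathbf 1_{w\cdot x>0}\,x]\Big).$$

This map is linear in $R$ and positively homogeneous in $\theta=(a,w)$. It satisfies $\|G_R(\theta)\|\le C\|R\|_\infty\|\theta\|$, where $\|R\|_\infty=\max_x\|R(x)\|$. Gradient descent reads

$$\theta_{n+1}=\theta_n+\eta_nG_{R_n}(\theta_n),\qquad R_n=\mathbb E[e_y-\mathrm{softmax}(f_n)\mid\text{input of the route}].\tag{12}$$

Define

$$F(\theta)=\tfrac\mu2\|\theta\|^2-\mathbb E\langle Y,\phi(\theta;x)\rangle,\qquad g(\theta)=\mu\theta-G_Y(\theta),\qquad Z=\{F=0\}.$$

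The definition of $\mu$ gives $F\ge0$, and $\langle g(\theta),\theta\rangle=2F(\theta)$. Freezing the active inputs of $\theta$ turns $F$ into a quadratic form whose gradient at $\theta$ is $g(\theta)$.

We use Hoffman's bound (1952) in the following form. For a feasible finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant, depending only on the system, times the largest violation at that point.

**Lemma 2 (Stability uniform in time).** *There is $C_0$, depending only on the data, with the following property. Let $\xi^*\in Z$ and $\xi_{n+1}=\xi_n-\gamma_ng(\xi_n)+q_n$ for $0\le n<N$, where $\gamma_n\ge0$. Then*

$$\max_{n\le N}\|\xi_n-\xi^*\|\le C_0\Big[\|\xi_0-\xi^*\|+\sum_{n<N}\|q_n\|+\Big(\sum_{n<N}\gamma_n^2\|g(\xi_n)\|^2\Big)^{1/2}\Big].$$

*Proof.* **A local inequality.** For $\xi'=(a',w')\in Z$, set

$$\varrho(\xi')=\tfrac12\min\{|w'\cdot x|/\|x\|:w'\cdot x\ne0\},\qquad\min\emptyset=\infty.$$

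Let $\|u\|<\varrho(\xi')$. Each preactivation of $\xi'+tu$ has constant sign for $t\in(0,2]$. Hence $F(\xi'+tu)=tF_1+t^2F_2$ on $[0,2]$ for some numbers $F_1,F_2$. Differentiating at $t=1$ gives

$$\langle g(\xi'+u),u\rangle=F_1+2F_2=\tfrac12F(\xi'+2u)\ge0.\tag{13}$$

The radius $\varrho(\xi^*)$ may be arbitrarily small, so we look for a nearby zero with a larger radius.

**Structure of $Z$.** The parameters with a given pattern of preactivation signs in $\{-,0,+\}$ form a relatively open polyhedral cone. On its closure, $F$ is a quadratic form. A zero in the cone is a local minimum of this form restricted to the span of the cone, so it lies in the kernel of the restricted form. Conversely, the intersection of that kernel with the closed cone lies in $Z$. Thus $Z$ is a finite union of closed polyhedral cones.

Each of these cones contains $0$, so it stays feasible when we add equations $w\cdot x=0$. Hoffman's bound gives a single constant $C_H$ such that, for every $\xi^*=(a^*,w^*)\in Z$ and every set $S$ of inputs, some $\xi'\in Z$ satisfies

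$$w'\cdot x=0\quad(x\in S),\qquad\|\xi'-\xi^*\|\le C_H\max_{x\in S}|w^*\cdot x|/\|x\|.$$

For empty $S$, take $\xi'=\xi^*$.

**Choice of scale.** Let $\nu>0$ be at least the bracket in the statement. Let $N_x$ be the number of inputs and $\ell=3C_H+3$. Among the $N_x+1$ intervals $(\nu\ell^k,\nu\ell^{k+1}]$, $0\le k\le N_x$, one contains none of the numbers $|w^*\cdot x|/\|x\|$. Call it $(r,\ell r]$, and let $S$ consist of the inputs whose number is at most $r$. The resulting $\xi'$ satisfies

$$\|\xi'-\xi^*\|\le C_Hr,\qquad\varrho(\xi')\ge\tfrac12(\ell-C_H)r>(C_H+1)r.$$

Put $d_n=\|\xi_n-\xi'\|$. Whenever $d_n<\varrho(\xi')$, inequality (13) gives

$$d_{n+1}\le\big(d_n^2+\gamma_n^2\|g(\xi_n)\|^2\big)^{1/2}+\|q_n\|.$$

By induction,

$$d_n\le\Big(d_0^2+\sum_{k<n}\gamma_k^2\|g(\xi_k)\|^2\Big)^{1/2}+\sum_{k<n}\|q_k\|\le C_Hr+\nu<\varrho(\xi').$$

Therefore $\|\xi_n-\xi^*\|\le(2C_H+1)\ell^{N_x}\nu$. ∎

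### B.3 The Features Selected by Initialization

At zero logits the residual of route $i$ is $\lambda_i^0Y_i$, where $\lambda_s^0=\beta$ and $\lambda_c^0=1$. Again omitting the index, consider an *isolated neuron*

$$\zeta_{n+1}=\zeta_n+\eta_n\lambda^0G_Y(\zeta_n).$$

**Lemma 3 (Limit of an isolated neuron).** *Assume (2) with $\eta_\star$ small enough, and $\mu>0$. The limit $\Pi(\zeta_0)=\lim_ne^{-\mu\lambda^0t_n}\zeta_n$ exists, lies in $Z$, and has norm at most $C\|\zeta_0\|$. For Gaussian $\zeta_0$, it is nonzero with positive probability, and almost surely no $\zeta_n$ has a zero preactivation.*

*Proof.* The rescaled iterates satisfy $\xi_{n+1}=\xi_n-\eta_n\lambda^0g(\xi_n)+O(\eta_n^2\|\xi_n\|)$. Hence

$$\|\xi_{n+1}\|^2\le(1+C\eta_n^2)\|\xi_n\|^2-4\eta_n\lambda^0F(\xi_n).$$

This gives the norm bound and $\sum\eta_nF(\xi_n)<\infty$. Since $\sum\eta_n=\infty$, a subsequence converges to a point of $Z$. Lemma 2, started at late terms of this subsequence, gives convergence of the whole sequence.

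The maximum defining $\mu$ is attained, so $Z$ contains a unit vector $\xi^*$. For $\zeta_0$ near $\xi^*$, Lemma 2 gives

$$\|\Pi(\zeta_0)-\xi^*\|\le C(\|\zeta_0-\xi^*\|+\sqrt{\eta_\star})<1.$$

Finally, for small $\eta_\star$ each update applies one of finitely many invertible linear maps. The initial points that ever reach a zero preactivation thus lie in countably many hyperplanes. ∎

For standard Gaussian $\zeta$, define

$$c_i=\frac{K\mu_i}{2(K-1)}\mathbb E\|\Pi_i(\zeta)\|^2>0,\qquad H_i=c_i^{-1}\,\mathbb E\big[P\phi(\Pi_i(\zeta);\cdot)\big],\qquad\chi=\|H_c-Y_c\|_\infty.$$

Because $F(\Pi_i(\zeta))=0$, the function $H_i$ has mean margin $1$.

**Lemma 4 (Symmetry equalizes margins).** *We have $H_s=Y_s$, and $\chi=0$ on symmetric tasks. Moreover, $\mu_s=\frac\kappa K\sqrt{1-1/K}$, and $Z_s$ is the union of the $K$ rays through $(\hat e_z,e_z)$, where $\hat e_z=\bar e_z/\|\bar e_z\|$.*

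*Proof.* A symmetry acts on neurons by $(a,w)\mapsto(\tau a,Ow)$. This action preserves the Gaussian law and commutes with $G_Y$, hence with $\Pi$. Therefore $H(Ox)=\tau H(x)$. By transitivity, $H(x)_k$ has the same value for all $x$ and all $k\ne y(x)$. The coordinates of $H(x)$ sum to zero, so $H$ is a multiple of $Y$. The mean margin forces the multiple to be $1$. The shortcut route is always symmetric under permutations of the classes.

For that route, $\mathbb E\langle Y_s,\phi\rangle=\frac\kappa K\langle a,Pw_+\rangle$, and

$$\|Pw_+\|^2=\|w_+\|^2-\|w_+\|_1^2/K\le(1-1/K)\|w\|^2.$$

Equality holds exactly when $w$ is a nonnegative multiple of some $e_z$. The equality cases of Cauchy–Schwarz and of $2\|a\|\|w\|\le\|a\|^2+\|w\|^2$ give the rays. ∎

### B.4 From the Reduced Model to the Network

Let $(U,V)$ solve (6) with

$$M_i(W)=2\mu_iW,\qquad U(0)=c_s\varepsilon^2,\qquad V(0)=c_c\varepsilon^2.\tag{14}$$

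A subscript $n$ denotes the value at $t_n$. Put $\bar v=U^\star+b+2$. From now on, constants may depend on the task, $\rho,\kappa,u_f,b$ and the step sizes. They do not depend on $m,\varepsilon,\delta$ or the number $v$ below.

**Proposition 1 (Tracking through the plateau).** *There are $c,C,\delta_0>0$ such that, for $0<\delta\le\delta_0$, the following holds with probability at least $1-Ce^{-cm\delta^2}$. Let $0<v\le\bar v$ and $\chi v\le\delta_0$. For all sufficiently small $\varepsilon$ and every $n$ with $V_n\le v$,*

$$\|h_{s,n}-U_nY_s\|_\infty\le C(\delta+\chi v),\qquad\|h_{c,n}-V_nH_c\|_\infty\le Cv(\delta+\chi v).$$

*Proof.* **Step 1: the initialization event.** Put $\xi_{ij}^*=\Pi_i(\zeta_{ij})$. Let $J_z$ be the set of shortcut neurons whose limit is nonzero and lies on ray $z$. Consider the event that, for both routes and all $z$,

$$\frac1m\sum_j\|\xi_{ij}^*\|^2\le C,\qquad\Big\|\frac1{mc_i}\sum_jP\phi(\xi_{ij}^*;\cdot)-H_i\Big\|_\infty\le\delta,$$

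$$\Big|\frac1m\sum_{j\in J_z}\|\xi_{sj}^*\|^2-\frac1K\mathbb E\|\Pi_s(\zeta)\|^2\Big|\le\delta.\tag{15}$$

These conditions concern finitely many averages of independent variables bounded by $C\|\zeta_{ij}\|^2$. Bernstein's inequality for subexponential variables gives the stated probability. Fix a draw in this event for which no isolated neuron meets a zero preactivation. Below, $o(1)$ refers to $\varepsilon\to0$ for this draw and is uniform in $j$ and $n$.

**Step 2: the first updates.** Define

$$\omega_i(t)=\frac\varepsilon{\sqrt m}\exp\Big(\mu_i\int_0^t\lambda_i(U,V)\Big),\qquad\xi_{ij,n}=\theta_{ij,n}/\omega_i(t_n).$$

Then $\omega_s^2=U/(mc_s)$ and $\omega_c^2=V/(mc_c)$.

At each fixed $n$ the logits tend to zero. The map $G_R(\theta)$ is continuous away from zero preactivations, so induction gives $\sqrt m\,\theta_{ij,n}/\varepsilon\to\zeta_{ij,n}$. Also $\sqrt m\,\omega_i(t_n)/\varepsilon\to e^{\mu_i\lambda_i^0t_n}$. We can therefore let $n_0=n_0(\varepsilon)\to\infty$ so slowly that

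$$\xi_{ij,n_0}=\xi_{ij}^*+o(1),$$

and all weights, together with $U$ and $V$, are $o(1)$ through step $n_0$. The proposition holds for those steps. Note that $\sum_{n\ge n_0}\eta_n^2=o(1)$.

Let $j\in J_z$ and $k\ne z$. While $w_k>0$, the isolated neuron changes it by $\eta_n\beta\frac\kappa K\langle\bar e_k,a_n\rangle$. This inner product tends to $-\infty$, so $w_k$ becomes negative at some finite step. For small $\varepsilon$ the same is true in the network. A negative coordinate of a shortcut neuron has zero gradient. Hence, from $n_0$ on, neurons in $J_z$ are inactive on every token other than $z$.

**Step 3: accumulated error controls the neurons.** Consider only $n\ge n_0$ with $V_n\le v$. Sums over $k$ run from $n_0$ to $n-1$. In this range $U,V,\lambda_s,\lambda_c$ are uniformly Lipschitz in time, and $\dot V\ge cV$. Lemma 1 and comparison of sums with integrals give

$$\sum_k\eta_kV_k\le Cv,\qquad\sum_k\eta_kU_k|\lambda_{s,k}|\le C,\qquad\sum_k\eta_k(\lambda_{s,k})_-\le C,\tag{16}$$

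where $\lambda_-=\max\{-\lambda,0\}$. The last bound uses $U>U^\star/2$ when $\lambda_s<0$.

Define

$$D_{s,n}=\|h_{s,n}-U_nY_s\|_\infty,\qquad D_{c,n}=\|h_{c,n}-V_nY_c\|_\infty,$$

$$D_n=D_{s,n}+D_{c,n},\qquad I_n=\sum_k\eta_kD_k.$$

Softmax is Lipschitz and unchanged by centering, so $\|R_{i,n}-\lambda_{i,n}Y_i\|_\infty\le CD_n$. Thus (12) becomes

$$\xi_{ij,n+1}=\xi_{ij,n}-\eta_n\lambda_{i,n}g_i(\xi_{ij,n})+q_{ij,n},\qquad\|q_{ij,n}\|\le C(\eta_nD_n+\eta_n^2)\|\xi_{ij,n}\|.\tag{17}$$

Assume for now that $I_n\le I_\star$, where $I_\star\le1$ is a small constant. Since $0\le\langle g(\xi),\xi\rangle\le C\|\xi\|^2$, step $k$ multiplies the norm of a rescaled neuron by at most

$$1+C\big(\eta_k(\lambda_{i,k})_-+\eta_kD_k+\eta_k^2\big).$$

By (16), $\|\xi_{ij,n}\|\le C\|\xi_{ij}^*\|+o(1)$. We claim that

$$\|\xi_{ij,n}-\xi_{ij}^*\|\le C\|\xi_{ij}^*\|I_n+o(1).\tag{18}$$

For core neurons this is Lemma 2, because $\lambda_c>0$. For shortcut neurons with limit zero it follows from the norm bound.

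For $j\in J_z$ we argue directly, because $\lambda_s$ can be negative. While $w_z>0$, we have $G_{Y_s}(\xi)=B_z\xi$, where

$$B_z(a,w)=\tfrac\kappa K\big(w_z\bar e_z,\ \langle\bar e_z,a\rangle e_z\big).$$

This map is symmetric, has norm $\mu_s$, and satisfies $B_z\xi_{sj}^*=\mu_s\xi_{sj}^*$. So (17) gives

$$\|\xi_{sj,k+1}-\xi_{sj}^*\|\le\big(1+2\mu_s\eta_k(\lambda_{s,k})_-\big)\|\xi_{sj,k}-\xi_{sj}^*\|+\|q_{sj,k}\|.$$

Together with (16), this proves (18) provided $w_z>0$ at the earlier steps. The $w_z$-coordinate of $\xi_{sj}^*$ is $\|\xi_{sj}^*\|/\sqrt2$. For small $I_\star$, (18) therefore keeps $w_z$ positive at step $n$, and also at step $n+1$ because $\eta_n=o(1)$. Induction proves the claim.

Now use $\|\phi(\xi;\cdot)-\phi(\xi^*;\cdot)\|_\infty\le C(\|\xi\|+\|\xi^*\|)\|\xi-\xi^*\|$, Step 1 and $H_s=Y_s$. We obtain

$$D_{s,n}\le CU_n(I_n+\delta),\qquad\|h_{c,n}-V_nH_c\|_\infty\le CV_n(I_n+\delta).\tag{19}$$

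In particular, $D_{c,n}\le CV_n(I_n+\delta)+\chi V_n$, and all logits are bounded.

**Step 4: the shortcut contracts its own error.** The first bound in (19) is not enough, since $\sum\eta_kU_k$ diverges as $\varepsilon\to0$. We therefore compute one update of the shortcut output.

A neuron in $J_z$ affects only token $z$. It changes $h_s(z)$ by

$$\eta_n\frac{\kappa^2}K\big(w_z^2\,\mathrm{Id}+Paa^\top P\big)R_{s,n}(z)+O(\eta_n^2\|\theta\|^2).$$

Neurons with limit zero contribute $o(1)\,\eta_nU_n\|R_{s,n}\|_\infty$ in total. The definitions of $c_s$ and $\mu_s$ give

$$\frac{\kappa^2\,\mathbb E\|\Pi_s(\zeta)\|^2}{2K^2c_s}=\frac{\kappa^2(K-1)}{K^3\mu_s}=\mu_s.$$

Put $Q_z=\mu_s(\mathrm{Id}+\hat e_z\hat e_z^\top)$, acting on $\mathbf 1^\perp$. Summing over neurons with (15) and (18) yields

$$h_{s,n+1}(z)-h_{s,n}(z)=\eta_nU_nQ_zR_{s,n}(z)+O\big(\eta_nU_n(I_n+\delta)\|R_{s,n}\|_\infty+\eta_n^2\big).$$

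Since $Q_z\bar e_z=2\mu_s\bar e_z$, the reduced model satisfies

$$(U_{n+1}-U_n)\bar e_z=\eta_nU_nQ_z\lambda_{s,n}\bar e_z+O(\eta_n^2).$$

Let $\Delta_n(z)=h_{s,n}(z)-U_n\bar e_z\in\mathbf 1^\perp$. Then

$$R_{s,n}(z)-\lambda_{s,n}\bar e_z=-S_{z,n}\Delta_n(z)+O(D_{c,n}),$$

$$S_{z,n}=\int_0^1\mathbb E\big[\nabla\mathrm{softmax}(U_n\bar e_z+V_n\bar e_y+t\Delta_n(z))\mid z\big]\,dt.$$

The logits are bounded, so $S_{z,n}$ is symmetric with $c\,\mathrm{Id}\preceq S_{z,n}\preceq\mathrm{Id}$ on $\mathbf 1^\perp$. Subtract the two updates and use $\|R_{s,n}\|_\infty\le|\lambda_{s,n}|+CD_n$:

$$\Delta_{n+1}(z)=(\mathrm{Id}-\eta_nU_nQ_zS_{z,n})\Delta_n(z)+O\Big(\eta_nU_n\big[D_{c,n}+(I_n+\delta)(|\lambda_{s,n}|+D_{s,n})\big]+\eta_n^2\Big).$$

Use the norm $|\Delta|=\max_z\|Q_z^{-1/2}\Delta(z)\|$, so that $|\Delta_n|$ is comparable to $D_{s,n}$. In these coordinates the linear part is $\mathrm{Id}-\eta_nU_nQ_z^{1/2}S_{z,n}Q_z^{1/2}$, which has norm at most $1-c\eta_nU_n$. For small $I_\star$ and $\delta_0$, this contraction absorbs the term $(I_n+\delta)D_{s,n}$. Hence

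$$|\Delta_{n+1}|\le(1-c\eta_nU_n)|\Delta_n|+C\eta_nW_n+C\eta_n^2,\qquad W_n:=D_{c,n}+(I_n+\delta)U_n|\lambda_{s,n}|.\tag{20}$$

**Step 5: closing the estimate.** Suppose $I_k\le I_\star$ for all $k<n$. Summing (20), with $|\Delta_{n_0}|=o(1)$, gives

$$\sum_k\eta_kU_kD_{s,k}\le o(1)+C\sum_k\eta_kW_k.$$

If $U_k\ge U^\star/2$, then $D_{s,k}\le CU_kD_{s,k}$. Otherwise $\lambda_{s,k}\ge c$ by Lemma 1 and compactness, and (19) gives $D_{s,k}\le CW_k$. It follows that

$$I_n\le\delta+C\sum_k\eta_kW_k\le\delta+C\chi v+C\sum_k\eta_k\big(V_k+U_k|\lambda_{s,k}|\big)(I_k+\delta).$$

By (16), the coefficients in the last sum have bounded total, independently of the length of the plateau. The discrete Grönwall inequality gives $I_n\le C(\delta+\chi v)$. For small $\delta_0$ this is less than $I_\star$. Induction from $I_{n_0}=0$ removes the assumption on $I_n$, and (19) finishes the proof. ∎

### B.5 Capture and Escape Times in the Network

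**Theorem 2 (Timing law for ReLU networks).** *Fix a task, $\rho$ and $\kappa$ with $\mu_c>0$ and $\alpha>1$. Fix $u_f\in(0,U^\star)$, $b\ge0$ and step sizes satisfying (2). There are constants $c,C,\delta_0,v_0>0$ and $C_1,C_2\in\mathbb R$ with the following property. For every width $m$ and every $\delta\in(0,\delta_0]$, with probability at least $1-Ce^{-cm\delta^2}$, all sufficiently small $\varepsilon$ satisfy:*

*(i) The focus time obeys (3).*

*(ii) The core onset obeys (4), and the network predicts $z$ on every input at every step in $[T_{\rm focus},T_{\rm core}]$.*

*(iii) If the task is symmetric, the network escapes and its escape time obeys (5).*

*With $C_f$ and $C_e$ taken from Theorem 1 for $M_i(W)=2\mu_iW$, the constant terms are*

$$C_1=C_f-\frac{\log c_s}{2\beta\mu_s},\qquad C_2=C_e-C_f+\frac1{1-\beta^2}\Big(\frac{\log c_s}{2\beta\mu_s}-\frac{\log c_c}{2\mu_c}\Big).$$

*Proof.* For the reduced solution (14),

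$$A_i=\frac{\log(1/\varepsilon)}{\mu_i}-\frac{\log c_i}{2\mu_i}.$$

Since $\alpha>1$, Theorem 1 applies. It gives the times in (3) and (5), with error $o(1)$, for the reduced model. These times diverge, so the step sizes near them are $o(1)$. It remains to transfer the events to the network, which we do on the event of Proposition 1.

(i) Decrease $\delta_0$ if needed and apply the proposition with $v=\delta$. The reduced solution increases to a fixed level above $u_f$ while $V=o(1)$, and its slope near $u_f$ is bounded below. During this period the mean shortcut margin is within $C\delta$ of $U$. The two focus times therefore differ by at most $C\delta$.

(ii) Apply the proposition with $v=4v_0$. For small $v_0$ and $\delta_0$, the mean core margin is within $v_0/2$ of $V$, because $H_c$ has mean margin $1$. So $T_{\rm core}$ lies between the time at which $V=v_0/2$ and the first step after $V=2v_0$. Equation (11) and part (i) give (4).

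At $T_{\rm focus}$ we have $U\ge u_f/2$. By Lemma 1, $U\ge u_f/2$ from then on. Up to $T_{\rm core}$, the centered logits differ from $U\bar e_z$ by at most $C(\delta+v_0)$. For small $v_0$ and $\delta_0$, their unique largest coordinate is $z$.

(iii) By Lemma 4, $\chi=0$, so we may take $v=\bar v$. The centered logits then stay within $C\delta$ of $U\bar e_z+V\bar e_y$ until $V=\bar v$. At that point $V-U>b+1$. The smallest margin of these reference logits, over all inputs and wrong classes, is $V-U$. The smallest margin of the network is therefore within $C\delta$ of $V-U$.

Between the two focus times we have $V=o(1)$ and $U\ge u_f/2$, so neither system escapes there. Property (T) then shows that the two escape times differ by at most $C\delta$. Combining this with (i) gives (5). ∎
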